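# Minty's Theorem for Regularized Nonconvex Variational Inequalities and Ptolemy's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** A regularized nonconvex variational inequality contains a quadratic term whose coefficient is a constant in Noor's formulation and $\|Tu\|/(2r)$ in that of Ansari and Balooee. We allow any continuous nonnegative function $\gamma$ of $Tu$ and ask which choices preserve the basic theorems on monotone operators. In a real Hilbert space of dimension at least two, Minty's extension theorem holds for the associated notion of monotonicity if and only if $\gamma$ satisfies Ptolemy's inequality. It holds with the loss of a constant factor if and only if $\gamma$ is comparable to a function $a+b\|\cdot-c\|$ with $a,b\ge0$. In infinite dimensions, an analogue of Browder's existence theorem for demicontinuous operators holds on all $r$-prox-regular sets if and only if $\gamma\ge\|\cdot\|/(2r)$.

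**Keywords** Regularized nonconvex variational inequalities · Maximal monotone operators · Minty's theorem · Ptolemy's inequality · Prox-regularity

## 1 Introduction

Two results underlie the theory of monotone variational inequalities. Minty's theorem [1] shows that every monotone operator in a Hilbert space extends to one whose resolvent is defined everywhere, or equivalently to a maximal monotone one. Browder's theorem [2] provides solutions on bounded closed convex sets. On a nonconvex set $K$, it is customary to add a quadratic term to the inequality, and one seeks $u\in K$ such that

$$\langle Tu,v-u\rangle+\gamma(Tu)\|v-u\|^2\ge0,\quad\forall v\in K.\tag{1}$$

Noor [3] took $\gamma$ to be constant. Ansari and Balooee [4] pointed out that his problem is not equivalent to the normal cone inclusion on an $r$-prox-regular set, and replaced the constant by $\gamma_r(\xi):=\|\xi\|/(2r)$. They studied a predictor–corrector method in finite dimensions, assuming that a solution exists. For other results on prox-regular sets, obtained by projection methods, see [5, 6].

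The choice of $\gamma$ also determines what monotonicity means. The left side of (1) is a monotone bifunction exactly when any two points $(u,\xi)$, $(v,\eta)$ of the graph of $T$ satisfy

$$\langle\xi-\eta,u-v\rangle\ge\big(\gamma(\xi)+\gamma(\eta)\big)\|u-v\|^2.\tag{2}$$

The disagreement between [3] and [4] thus suggests a question which we have not found in the literature: *for which coefficients $\gamma$ do the theorems of Minty and Browder hold for the operators satisfying* (2)?

For constant $\gamma$, the extension problem reduces to the classical one by subtracting $2\gamma I$. Constructive and group-invariant versions of the classical theorem are given in [7, 8]. Ryu et al. [9] give exact extension criteria for strongly monotone and for cocoercive operators with a fixed modulus. They also show that extension can fail for operators that are both monotone and Lipschitz, so it is not automatic for a subclass defined by two-point inequalities. These results do not cover a modulus that varies with the values of the operator, such as $\gamma_r$.

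In this paper, we answer the question for continuous $\gamma\ge0$. In dimension at least two, the extension theorem holds exactly when

$$\gamma(z)\|x-y\|\le\gamma(x)\|y-z\|+\gamma(y)\|x-z\|,\quad\forall x,y,z,\tag{3}$$

see Theorem 4.1. For Noor's coefficient, (3) is the triangle inequality. For that of Ansari and Balooee, it is Ptolemy's inequality for the points $0,x,y,z$. Theorem 4.2 determines when extension is possible with the loss of a constant factor. Theorem 4.3 gives existence for demicontinuous operators on $r$-prox-regular sets, and shows that in infinite dimensions $\gamma_r$ is the least coefficient for which this holds.

## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a real Hilbert space, $\mathbb B(x,\rho)$ a closed ball, and $r\in\,]0,\infty[$. For a nonempty closed set $K$, we write $d_K$ for the distance function and $P_K$ for the metric projection. The proximal normal cone $N_K^P(u)$ at $u\in K$ consists of the vectors $\zeta$ for which there is $\sigma\ge0$ with $\langle\zeta,v-u\rangle\le\sigma\|v-u\|^2$ for all $v\in K$.

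**Definition 2.1** A nonempty closed set $K$ is *$r$-prox-regular* iff

$$\langle\zeta,v-u\rangle\le\frac{\|\zeta\|}{2r}\|v-u\|^2,\quad\forall u,v\in K,\ \zeta\in N_K^P(u).\tag{4}$$

**Proposition 2.1** [10, 11] *Let $K$ be $r$-prox-regular.*

(a) *$P_K$ is defined, single-valued and continuous on $\{x:d_K(x)<r\}$.*

(b) *$N_K^P(u)$ is the polar of the Clarke tangent cone to $K$ at $u$.*

Every Clarke tangent vector at $u$ is a norm limit of quotients $(v_n-u)/t_n$ with $v_n\in K$ and $t_n\downarrow0$. We identify set-valued operators with their graphs.

**Proposition 2.2** [12, Chaps. 20 and 21] *A maximal monotone operator $G$ has convex values. If $G^{-1}$ is bounded on bounded sets, then $G$ is surjective.*

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$.

**Lemma 2.1** [13] *Let $q_1,\dots,q_n$ be continuous convex functions on a compact convex set. If $\sum_i\lambda_iq_i$ is nonpositive somewhere for each $\lambda\in\Delta$, then all the $q_i$ are nonpositive at a common point.*

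**Lemma 2.2** [14] *Let $\Lambda_1,\dots,\Lambda_n\subseteq\Delta$ be closed. If each $\lambda\in\Delta$ belongs to some $\Lambda_i$ with $\lambda_i>0$, then $\bigcap_i\Lambda_i\ne\emptyset$.*

Given $v_1,\dots,v_n\in\mathcal H$ and $\lambda\in\Delta$, we denote the mean and the variance by $m=\sum_i\lambda_iv_i$ and $V=\sum_i\lambda_i\|v_i-m\|^2$. Then

$$\sum_i\lambda_i\|v_i-x\|^2=\|m-x\|^2+V,\quad\forall x\in\mathcal H.\tag{5}$$

For $0\le V\le r^2$, put $\delta(V):=r-\sqrt{r^2-V}$. Thus $\delta(V)^2-2r\delta(V)+V=0$.

## 3 Formulations and Basic Comments

This section describes the solutions of (3) and collects the obstructions to extension and to existence. The problem in [4] contains a second operator $g$. When $g$ is a bijection of $K$, replacing $T$ by $T\circ g^{-1}$ removes it, so we take $g=I$.

**Definition 3.1** A *coefficient* is a continuous function $\gamma:\mathcal H\to[0,\infty[$. It is *Ptolemaic* iff it satisfies (3). An operator $G\subseteq\mathcal H\times\mathcal H$ is *$\gamma$-monotone* iff (2) holds for all $(u,\xi),(v,\eta)\in G$.

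The normal cone of $\mathbb B(0,r)$ is $\gamma_r$-monotone but not strongly monotone. For normal cones, this inequality is familiar from the theory of strongly convex sets [15]. Conversely, the identity of $\mathcal H\neq\{0\}$ is strongly monotone but not $\gamma_r$-monotone.

*Remark 3.1* For positive $\gamma$, (3) is the triangle inequality for $\|x-y\|/(\gamma(x)\gamma(y))$. In this form, its radial solutions were found by Hästö [16, Theorem 1.2]. A positive coefficient $f(\|\cdot\|)$ is Ptolemaic iff $f$ is convex and nondecreasing and $f(t)/t$ is nonincreasing.

We need a description that does not assume symmetry.

**Lemma 3.1** *A coefficient $\gamma$ is Ptolemaic iff, for every $\xi$ which does not minimize $\gamma$, there are $b>0$ and $c\in\mathcal H$ such that $b\|\cdot-c\|\le\gamma$, with equality at $\xi$.*

*Proof* Constants and the functions $b\|\cdot-c\|$ satisfy (3), by the triangle inequality and Ptolemy's inequality. If such a function lies below $\gamma$ and equals it at $z$, then (3) holds for $\gamma$ at this $z$. This proves sufficiency.

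Conversely, assume (3). Taking $z\in[x,y]$ shows that $\gamma$ is convex, so it has a subgradient $a$ at $\xi$. Since $\xi$ is not a minimizer, $a\ne0$. Put $s=\gamma(\xi)$, and let $d=\eta-\xi\ne0$, $\|h\|=1$ and $t>0$. Applying (3) to $(x,y,z)=(\xi,\eta,\xi+th)$ gives

$$\big(s+t\langle a,h\rangle\big)\|d\|\le s\|d-th\|+t\gamma(\eta).$$

Subtract $s\|d\|$, divide by $t$ and let $t\downarrow0$. We get $\big\langle\|d\|a+sd/\|d\|,h\big\rangle\le\gamma(\eta)$. Maximizing over $h$ yields

$$\gamma(\eta)^2\ge\|a\|^2\|d\|^2+2s\langle a,d\rangle+s^2=\|a\|^2\Big\|d+\frac{sa}{\|a\|^2}\Big\|^2.$$

Hence $b=\|a\|$ and $c=\xi-sa/\|a\|^2$ have the required properties. □

The next two lemmas test the extension property on graphs with two and three points.

**Lemma 3.2** *Let $\gamma\not\equiv0$ be a coefficient and $0<\theta\le1$. Suppose that every $\gamma$-monotone graph with at most two points has a maximal monotone, $\theta\gamma$-monotone extension. For $x,y,z\in\mathcal H$, put $p=z-x$, $q=y-z$ and*

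$$\alpha=\gamma(x)+\gamma(z),\qquad\beta=\gamma(y)+\gamma(z),\qquad\kappa=\gamma(x)+\gamma(y).$$

*If $\gamma(z)>0$ and $\kappa>0$, then*

$$\Big\|\frac p\alpha+\frac q\beta-\theta\frac{p+q}\kappa\Big\|\le\frac{\|p\|}\alpha+\frac{\|q\|}\beta-\theta\frac{\|p+q\|}\kappa.\tag{6}$$

*Moreover, $\gamma$ has at most one zero, and for all $x,y,z$,*

$$\theta\gamma(z)\|x-y\|\le\big(\gamma(x)+\gamma(y)\big)\big(\|x-z\|+\|y-z\|\big).\tag{7}$$

*Proof* Write $D(d):=\{v:\|v\|^2\le\langle d,v\rangle\}=\mathbb B(d/2,\|d\|/2)$. For $v\in D((p+q)/\kappa)$, the graph $\{(0,x),(v,y)\}$ is $\gamma$-monotone. Let $G$ be an extension as in the hypothesis.

One of $\gamma(x),\gamma(y)$ is positive. Comparing with the corresponding point of the graph shows that $G^{-1}$ is bounded on bounded sets. By Proposition 2.2, $(u,z)\in G$ for some $u$. Then $\theta u\in D(p/\alpha)$ and $\theta(v-u)\in D(q/\beta)$. Therefore,

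$$\theta D\big((p+q)/\kappa\big)\subseteq D(p/\alpha)+D(q/\beta).$$

Both sides are balls, and comparing their centers and radii gives (6).

The right side of (6) is thus nonnegative. Since $\alpha,\beta\ge\gamma(z)$, (7) follows whenever $\kappa>0$, the case $\gamma(z)=0$ being trivial.

Suppose that $\gamma$ has two zeros. Choose a boundary point $y$ of the zero set and another zero $x$. Approximating $y$ by points where $\gamma>0$, we obtain from (7) that $\gamma\equiv0$, a contradiction. Hence $\kappa=0$ forces $x=y$, and (7) holds in this case too. □

**Lemma 3.3** *Let $\dim\mathcal H\ge2$, and let the hypotheses of Lemma 3.2 hold for graphs with at most three points. Then, for $x,y\in\mathcal H$ and $t\in[0,1]$,*

$$\theta\gamma\big(tx+(1-t)y\big)\le2\big(t\gamma(x)+(1-t)\gamma(y)\big).\tag{8}$$

*Proof* We may assume that $x\ne y$. For $\varepsilon>0$, the set $\{0<\gamma<\inf\gamma+\varepsilon\}$ is open and nonempty. It therefore contains a point $\zeta$ off the line through $x$ and $y$. By linear independence, there is $w$, necessarily nonzero, such that

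$$\langle\zeta-x,w\rangle=\gamma(\zeta)+\gamma(x),\qquad\langle\zeta-y,w\rangle=\gamma(\zeta)+\gamma(y).$$

The graph $\{(0,x),(0,y),(w/\|w\|^2,\zeta)\}$ is $\gamma$-monotone. Its extension has convex values, so it contains $(0,z)$ for $z=tx+(1-t)y$. Consequently,

$$\theta\gamma(z)\le\langle\zeta-z,w\rangle=\gamma(\zeta)+t\gamma(x)+(1-t)\gamma(y).$$

Let $\varepsilon\downarrow0$ and use $\inf\gamma\le t\gamma(x)+(1-t)\gamma(y)$. □

In infinite dimensions, existence can fail as soon as $\gamma$ is smaller than $\gamma_r$ at a single point.

*Example 3.1* Let $\dim\mathcal H=\infty$, and let $\gamma$ be a coefficient with $\gamma(\xi_0)<\|\xi_0\|/(2r)$. Put $N=\|\xi_0\|$, $e=\xi_0/N$ and

$$K=\{u:\|u\|=r,\ \langle u,e\rangle\ge\tau\},\qquad0<\tau<r.$$

By the Lagrange multiplier rule, each proximal normal at $u$ has the form $\alpha u-\beta e$, where $\beta\ge0$, and $\beta=0$ unless $\langle u,e\rangle=\tau$. For $v\in K$,

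$$\langle\alpha u-\beta e,v-u\rangle\le-\frac\alpha2\|v-u\|^2.$$

When $\alpha<0$, we have $\|\alpha u-\beta e\|\ge|\alpha|r$. Hence $K$ is $r$-prox-regular.

The orthogonal projection onto $e^\perp$ is a bi-Lipschitz map of $K$ onto a closed ball. Choose an orthonormal sequence $(e_n)$ in $e^\perp$. Let $U$ be the linear isometry of $e^\perp$ with $Ue_n=e_{n+1}$ and $U=-I$ on the orthogonal complement of the sequence. The map $x\mapsto(1-\|x\|)e_1+Ux$, a standard variant of Kakutani's example [17], is a Lipschitz self-map of the unit ball. A fixed point would satisfy $\|x\|=1$ and $Ux=x$, which is impossible. Thus $K$ has a Lipschitz self-map $f$ without fixed points.

Define

$$Tu=\frac Nr\,u+\varepsilon\big(u-f(u)\big).$$

Fix $k$ with $\gamma(\xi_0)<k<N/(2r)$. Take $\tau$ close to $r$, and then $\varepsilon>0$ small. Then $T(K)$ is so close to $\xi_0$ that $\gamma(Tu)<k$ on $K$, and $T$ is $2k$-strongly monotone. So $T$ is Lipschitz and $\gamma$-monotone.

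If $u$ solved (1), then $-Tu\in N_K^P(u)$. This would give $f(u)+\beta'e=\alpha'u$, where $\beta'\ge0$, and $\beta'=0$ unless $\langle u,e\rangle=\tau$. Taking the inner product with $e$ shows that $\alpha'>0$. If $\beta'=0$, then $f(u)=u$. If $\beta'>0$, the same inner product gives $\alpha'\ge1+\beta'/\tau$, while taking norms gives $\alpha'\le1+\beta'/r$. Both cases are impossible, so (1) has no solution.

## 4 Main Results

Let $v_i,\eta_i\in\mathcal H$ and $\gamma_i\ge0$, $1\le i\le n$, satisfy

$$\langle\eta_i-\eta_j,v_i-v_j\rangle\ge(\gamma_i+\gamma_j)\|v_i-v_j\|^2,\quad\forall i,j.\tag{9}$$

For $\lambda\in\Delta$, put

$$F_i(u)=\langle\eta_i,u-v_i\rangle+\gamma_i\|u-v_i\|^2,\qquad F=\sum_i\lambda_iF_i,\qquad\bar\gamma=\sum_i\lambda_i\gamma_i.$$

Condition (9) says that $F_i(v_j)+F_j(v_i)\le0$. Averaging, as Debrunner and Flor [18] do in the classical case, gives

$$F(m)+\bar\gamma V=\sum_{i,j}\lambda_i\lambda_jF_i(v_j)\le0.\tag{10}$$

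The key point is that, when $\gamma_i\ge\|\eta_i\|/(2r)$, the function $F$ is nonpositive on a whole ball around $m$, whose radius depends only on $V$ and $r$.

**Lemma 4.1** *Assume* (9). *Suppose that $\|\eta_i\|\le2r\gamma_i$ for all $i$ and that some $\gamma_i$ is positive. Then, for every $\lambda\in\Delta$, we have $V\le r^2$ and $F\le0$ on $\mathbb B(m,\delta(V))$.*

*Proof* By continuity in $\lambda$, it suffices to treat the dense set of $\lambda$ for which $\bar\gamma>0$. Complete the square to write $F(u)=\bar\gamma(\|u-p\|^2-R)$. With $t=\|u-v_i\|$, we have

$$F_i(u)\ge\gamma_i(t^2-2rt)\ge-\gamma_ir^2.$$

Hence $R\le r^2$. By (10), $\|m-p\|^2+V\le R$, so $V\le R\le r^2$.

The function $t\mapsto t-\sqrt{t^2-V}$ is nonincreasing on $[\sqrt V,\infty[$. Therefore $\delta(V)\le\sqrt R-\sqrt{R-V}$. If $\|u-m\|\le\delta(V)$, then

$$\|u-p\|\le\delta(V)+\sqrt{R-V}\le\sqrt R,$$

that is, $F(u)\le0$. □

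We can now characterize the coefficients for which Minty's theorem holds.

**Theorem 4.1** *Let $\dim\mathcal H\ge2$ and let $\gamma$ be a coefficient. The following are equivalent:*

(a) *Every $\gamma$-monotone operator has an extension which is both $\gamma$-monotone and maximal monotone.*

(b) *Assertion* (a) *holds for graphs with at most two points.*

(c) *$\gamma$ is Ptolemaic.*

*Proof* All three assertions hold if $\gamma\equiv0$, so assume otherwise. Clearly, (a) implies (b).

(b) ⇒ (c). It suffices to prove (3) when $x\ne y$ and $\gamma(z)>0$. In the notation of Lemma 3.2, we then have $\kappa>0$, and (6) holds with $\theta=1$. Put $A=\|p\|$, $B=\|q\|$ and $C=\|p+q\|$. Squaring (6) gives

$$\frac{AB-\langle p,q\rangle}{\alpha\beta}-\frac{AC-\langle p,p+q\rangle}{\alpha\kappa}-\frac{BC-\langle q,p+q\rangle}{\beta\kappa}\ge0.$$

By the law of cosines, the three numerators equal $(A+B-C)/2$ multiplied by $A+B+C$, $B+C-A$ and $A+C-B$, respectively. After multiplication by $\alpha\beta\kappa$, the inequality becomes

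$$(A+B-C)\big(\gamma(y)A+\gamma(x)B-\gamma(z)C\big)\ge0.$$

If $z\notin[x,y]$, the first factor is positive and (3) follows. Since $\dim\mathcal H\ge2$, such points $z$ are dense, and continuity gives (3) in general.

(c) ⇒ (a). By Zorn's lemma, it is enough to show that a graph $G$ which is maximal among $\gamma$-monotone graphs is maximal monotone. By (3), $\gamma$ has at most one zero. If $\gamma$ vanishes on the range of $G$, then $G=\mathcal H\times\{c\}$ for that zero $c$, and this operator is maximal monotone.

Otherwise, fix $(v_1,\eta_1)\in G$ with $\gamma(\eta_1)>0$. By maximality,

$$G^{-1}(\xi)=\bigcap_{(v,\eta)\in G}\big\{u:\big(\gamma(\xi)+\gamma(\eta)\big)\|u-v\|^2\le\langle\xi-\eta,u-v\rangle\big\}.\tag{11}$$

These sets are closed and convex. The one indexed by $(v_1,\eta_1)$ lies in $\mathbb B(v_1,\|\xi-\eta_1\|/\gamma(\eta_1))$.

*Step 1: $G^{-1}(\xi)\ne\emptyset$ for every $\xi$.* By weak compactness, we need only intersect the sets indexed by finitely many points $(v_1,\eta_1),\dots,(v_n,\eta_n)\in G$. Put $s=\gamma(\xi)$, $\gamma_i=\gamma(\eta_i)$ and

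$$q_i(u)=(s+\gamma_i)\|u-v_i\|^2-\langle\xi-\eta_i,u-v_i\rangle.$$

For $\lambda\in\Delta$, (5) gives

$$\sum_i\lambda_iq_i(u)=F(u)-\langle\xi,u-m\rangle+s\big(\|u-m\|^2+V\big).\tag{12}$$

If $\xi$ minimizes $\gamma$, take $u=m$. By (10), the value of (12) is at most $(s-\bar\gamma)V\le0$.

If $\xi$ is not a minimizer, take $b$ and $c$ from Lemma 3.1 and put $r=1/(2b)$. Subtract $c$ from $\xi$ and from all the $\eta_i$, keeping the numbers $s$ and $\gamma_i$. This changes neither (9) nor the $q_i$. We may therefore assume that

$$\|\eta_i\|\le2r\gamma_i,\qquad\|\xi\|=2rs>0.$$

Lemma 4.1 now applies. At $u=m+\delta(V)\xi/\|\xi\|$, the value of (12) is

$$F(u)+s\big(\delta(V)^2-2r\delta(V)+V\big)=F(u)\le0.$$

In the first case the chosen points lie in $\operatorname{conv}\{v_i\}$, and in the second they lie in $\operatorname{conv}\{v_i\}+[0,r]\,\xi/\|\xi\|$. Both sets are compact, convex and independent of $\lambda$. Lemma 2.1 completes this step.

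*Step 2: $G$ is maximal monotone.* Suppose that $G\cup\{(u,\xi)\}$ is monotone. Given $h\in\mathcal H$, choose $u_k\in G^{-1}(\xi+h/k)$. Then $\langle h,u_k-u\rangle\ge0$. The sequence is bounded, so a subsequence converges weakly to some $w$. By (11), the continuity of $\gamma$ and the weak lower semicontinuity of the norm, $w\in G^{-1}(\xi)$. Also, $\langle h,w-u\rangle\ge0$.

Since $h$ is arbitrary, $u$ cannot be strictly separated from the closed convex set $G^{-1}(\xi)$. Hence $(u,\xi)\in G$. □

Passing to inverses gives an extension theorem for cocoercive maps whose modulus varies from point to point. For $\gamma\equiv1/2$, it is the Kirszbraun–Valentine theorem in its firmly nonexpansive form; see [7].

**Corollary 4.1** *Let $\dim\mathcal H\ge2$ and let $\gamma$ be a positive coefficient. Then $\gamma$ is Ptolemaic iff every map $S$ from a subset of $\mathcal H$ into $\mathcal H$ satisfying*

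$$\langle Sx-Sy,x-y\rangle\ge\big(\gamma(x)+\gamma(y)\big)\|Sx-Sy\|^2$$

*extends to all of $\mathcal H$ with the same inequality.*

*Proof* Since $\gamma>0$, these maps are exactly the inverses of $\gamma$-monotone operators. If $\gamma$ is Ptolemaic, Step 1 above gives the extension. Conversely, the proof of Lemma 3.2 uses maximality only to obtain surjectivity. So (6) holds with $\theta=1$, and (3) follows as above. □

If a constant factor may be lost, the admissible coefficients are essentially sums of those in [3] and [4], up to a translation.

**Theorem 4.2** *Let $\dim\mathcal H\ge2$ and let $\gamma$ be a coefficient. The following are equivalent:*

(a) *For some $\theta\in\,]0,1]$, every $\gamma$-monotone operator has a maximal monotone, $\theta\gamma$-monotone extension.*

(b) *There are $a,b\ge0$, $c\in\mathcal H$ and $M\ge1$ such that*

$$a+b\|\xi-c\|\le\gamma(\xi)\le M\big(a+b\|\xi-c\|\big),\quad\forall\xi\in\mathcal H.$$

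*Proof* Assume (b). The function $a+b\|\cdot-c\|$ is Ptolemaic, since (3) is linear in $\gamma$. Applying Theorem 4.1 to this function gives (a) with $\theta=1/M$.

Assume (a), with $\gamma\not\equiv0$, and put $\ell=\limsup_{\|z\|\to\infty}\gamma(z)/\|z\|$. Dividing (7) by $\|z\|$ shows that $\ell$ is finite and that

$$\theta\ell\|x-y\|\le2\big(\gamma(x)+\gamma(y)\big).\tag{13}$$

In (8), take $y=x+\tau(z-x)$ and $t=1-1/\tau$, and let $\tau\to\infty$. This gives

$$\theta\gamma(z)\le2\big(\gamma(x)+\ell\|z-x\|\big).\tag{14}$$

There is a point $c$ with $\gamma(c)\le2\inf\gamma$. This is clear if the infimum is positive. If it is zero, then $\ell>0$, since otherwise (14) would give $\gamma\equiv0$. By (13), a minimizing sequence is then Cauchy, and we take its limit.

For every $\xi$, we now have $\gamma(c)\le2\gamma(\xi)$, so (13) gives $\theta\ell\|\xi-c\|\le6\gamma(\xi)$. Together with (14), this yields

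$$\frac\theta8\big(\gamma(c)+\ell\|\xi-c\|\big)\le\gamma(\xi)\le\frac2\theta\big(\gamma(c)+\ell\|\xi-c\|\big),$$

which is (b). □

**Corollary 4.2** *Let $\dim\mathcal H\ge2$ and $\gamma=k\|\cdot\|^p$, where $k>0$ and $p\ge0$. For $p=0$ (a constant coefficient) and for $p=1$, assertion* (a) *of Theorem 4.1 holds. For every other $p$, even assertion* (a) *of Theorem 4.2 fails.*

*Proof* The first two coefficients are Ptolemaic. For $p>0$, condition (b) of Theorem 4.2 forces $a=0$, $b>0$ and $c=0$, and hence $p=1$. □

We turn to existence. Here the difficulty is that a prox-regular set need not be convex or weakly closed. An operator is *demicontinuous* iff it is continuous from the norm topology to the weak topology.

**Theorem 4.3** *Let $\gamma$ be a coefficient and $0<r<\infty$.*

(a) *If $\gamma\ge\gamma_r$, then* (1) *has a solution for every $r$-prox-regular set $K$ and every demicontinuous $\gamma$-monotone operator $T:K\to\mathcal H$.*

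(b) *If $\dim\mathcal H=\infty$ and $\gamma\ge\gamma_r$ fails at some point, then* (1) *has no solution for some Lipschitz $\gamma$-monotone operator on a bounded contractible $r$-prox-regular set.*

*Proof* Part (b) is Example 3.1. In (a), $T$ is $\gamma_r$-monotone, and a solution for $\gamma_r$ is a solution for $\gamma$. We may thus take $\gamma=\gamma_r$.

Suppose that there is no solution. Then $Tv\ne0$ for all $v\in K$. With $c_v:=v-rTv/\|Tv\|$, we have

$$F_v(u):=\langle Tv,u-v\rangle+\gamma(Tv)\|u-v\|^2=\gamma(Tv)\big(\|u-c_v\|^2-r^2\big).$$

Since $v$ is not a solution,

$$d_K(c_v)<r,\quad\forall v\in K.\tag{15}$$

For $v_1,\dots,v_n\in K$, Lemma 4.1 applies with $\eta_i=Tv_i$, $\gamma_i=\gamma(Tv_i)$ and $F_i=F_{v_i}$.

*Step 1: For all $\lambda\in\Delta$, we have $d_K(m)<r$ and $d_K(m)\le\delta(V)$.* Estimates of the latter type are standard; compare [11, 15]. Suppose first that $d:=d_K(m)<r$. Apply (4) at $P_K(m)$ to the normal $m-P_K(m)$ and the points $v_i$, and average. By (5),

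$$d^2\le\frac d{2r}(d^2+V).$$

Thus $d=0$ or $(r-d)^2\ge r^2-V$. In both cases, $d\le\delta(V)$.

The set of $\lambda$ with $d_K(m)<r$ is nonempty and relatively open in $\Delta$. If it were not all of $\Delta$, it would have a relative boundary point. At that point, $r=d_K(m)\le\delta(V)$, so $V=r^2$. Then (10) becomes

$$\sum_i\lambda_i\gamma_i\|m-c_{v_i}\|^2\le0.$$

Hence $m=c_{v_i}$ for some $i$, contradicting (15).

*Step 2: The sets $K\cap\mathbb B(c_v,r)$, $v\in K$, have the finite intersection property.* By Step 1, the map $u(\lambda):=P_K(m)$ is continuous on $\Delta$, and $u(\lambda)\in\mathbb B(m,\delta(V))$. Lemma 4.1 gives $\sum_i\lambda_iF_i(u(\lambda))\le0$. Lemma 2.2, applied to the sets $\{\lambda:F_i(u(\lambda))\le0\}$, proves the claim.

*Step 3: These sets have a common point.* By Step 2, there is a net $(u_\iota)$ in $K$ which eventually lies in each ball $\mathbb B(c_v,r)$. After passing to a subnet, $u_\iota\rightharpoonup x$ and $\|u_\iota-x\|^2\to W$. Therefore,

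$$\|x-c_v\|^2+W\le r^2,\quad\forall v\in K.$$

If $W=r^2$, then $c_v=x$ for every $v$. In that case $K$ lies on the sphere of radius $r$ about $x$, contrary to (15). So $W<r^2$.

Let $0<\varepsilon<r^2-W$. By Mazur's theorem, some convex combination of terms satisfying $\|u_\iota-x\|^2\le W+\varepsilon$ lies within $\varepsilon$ of $x$. By (5), its variance is at most $W+\varepsilon$. Step 1 gives $d_K(x)\le\varepsilon+\delta(W+\varepsilon)$, and hence $d_K(x)\le\delta(W)<r$. The point $u:=P_K(x)$ then satisfies

$$\|u-c_v\|\le\delta(W)+\sqrt{r^2-W}=r,\quad\forall v\in K.$$

*Step 4: The point $u$ is a solution.* Since $F_v(u)\le0$, we have $\langle Tv,v-u\rangle\ge0$ for all $v\in K$. Let $h=\lim(v_n-u)/t_n$ be a Clarke tangent vector at $u$. Since $Tv_n\rightharpoonup Tu$, we obtain $\langle Tu,h\rangle\ge0$. Proposition 2.1(b) gives $-Tu\in N_K^P(u)$, and (4) shows that $u$ solves (1). This contradiction completes the proof. □

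*Remark 4.1* If a $\gamma_r$-monotone operator on $K$ has no zero, then (2) forces $\operatorname{diam}K\le2r$. The content of Theorem 4.3(a) therefore concerns sets of at most this size, which need not be compact.

*Remark 4.2* A $\mu$-strongly monotone operator with $\sup_K\|Tu\|\le\mu r$ is $\gamma_r$-monotone. The partially $(\alpha,\beta/(2r))$-relaxed monotone operators of [4] are $\beta/(2r)$-strongly monotone. Consequently, for $g=I$, the solvability assumed in [4, Theorem 4.1] is automatic, in any dimension, whenever $\beta\ge2\sup_K\|Tu\|$. In infinite dimensions, the bound $\mu r$ cannot be increased: take $\gamma\equiv\mu/2$ and $\|\xi_0\|$ slightly larger than $\mu r$ in Example 3.1.

## 5 Summary and Conclusion

We have determined which continuous nonnegative coefficients in (1) preserve the two basic theorems on monotone operators. In dimension at least two, Minty's theorem holds exactly for the Ptolemaic coefficients. It holds up to a constant factor exactly for those comparable to $a+b\|\cdot-c\|$. In particular, the choices of Noor and of Ansari and Balooee are the only admissible powers of the norm. In infinite dimensions, existence for demicontinuous $\gamma$-monotone operators on all $r$-prox-regular sets separates the two: no constant coefficient suffices, and $\|Tu\|/(2r)$ is the least coefficient that does.
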